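# Max-min fair modular flows on fixed paths: which topologies are hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nilsson and Pióro proved that a max-min fair allocation of integral flows to fixed paths is $\mathcal{NP}$-hard to find in unrestricted networks. This paper locates the hardness within every class of networks closed under topological minors. If capacities are bounded by a constant, the problem is either polynomial or $\mathcal{NP}$-hard. The boundary is given by three explicit graph families for unit capacities, and by four for every larger bound. Another list of four families governs unbounded capacities. On each of these, computing the sorted allocation is $\mathrm{FP}^{\mathrm{NP}}$-complete, and estimating it within an exponential additive error is $\mathcal{NP}$-hard. On every closed class containing none of the four, the continuous solution is within a polynomial additive error, and any fixed number of lowest flow levels can be computed exactly in randomized polynomial time. Exact computation of all levels in this last case is left open.

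**Keywords:** Max-min fairness, Modular flows, Complexity dichotomy, Topological minors

## 1 Introduction

The subject of this paper is Max-Min Fair (MMF) sharing of link capacity among demands that follow fixed paths and receive whole bandwidth modules. With continuous flows the problem is solved by waterfilling [1]. With modular flows, Nilsson and Pióro [2] showed that its decision version is $\mathcal{NP}$-complete; Sarkar and Tassiulas [3] have a related result for layered multicast. The reduction in [2] builds a network to suit the instance. It therefore does not tell whether the problem is hard on a given kind of network.

Several special cases are known from work on path packing. Maximum integral multicommodity flow in trees is polynomial for unit capacities and $\mathcal{NP}$-hard for capacities 1 and 2 [4]. Weighted packing is polynomial in subdivided stars [5], and unweighted packing is polynomial in rings [6]. For unit capacities, packing is polynomial when treewidth and degree are bounded [7], and W[1]-hard when parameterized by vertex cover number [8].

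We classify all classes closed under topological minors, for every capacity bound. We know of no earlier classification of this kind, either for MMF or for path packing. For unbounded capacities we also strengthen the hardness result of [2] in two ways, to $\mathrm{FP}^{\mathrm{NP}}$-completeness and to exponential inapproximability. The corresponding positive results use theorems of Lassota and Ligthart [9] on matching programs with extra rows.

### 1.1 Notation

A network is a simple undirected graph $G$ with positive integer edge capacities $c_e$. Each demand $d=1,\dots,D$ has a simple path with at least one edge, and several demands may have the same path. We put $\delta_{ed}=1$ if this path contains $e$, and $\delta_{ed}=0$ otherwise. An allocation $x\ge0$ is feasible if $\sum_d\delta_{ed}x_d\le c_e$ for all $e$. Its non-decreasing rearrangement is $\vec x$, and $\succeq$ is the lexicographic order. Numbers are encoded in binary, and randomized algorithms have bounded error probability.

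### 1.2 Problem description

Following [2], a feasible allocation that lexicographically maximizes $\vec x$ is called the Optimal Continuous Solution (OCS). One that does so among integral allocations is an Optimal Integral Solution (OIS). The decision problem is the following.

FIXMMF-MF:
INSTANCE: A network, demands with their paths, and a target $y\in\mathbb Z_{\ge0}^D$.
QUESTION: Does some feasible integral $x$ satisfy $\vec x\succeq\vec y$?

$\mathrm{FP}^{\mathrm{NP}}$ is the class of functions computable in polynomial time with an $\mathcal{NP}$ oracle. Completeness refers to metric reductions, which make a single call to the problem [10].

### 1.3 The assumption of a closed class

A graph $H$ is a topological minor of $G$ if $G$ contains a subdivision of $H$. A class $\mathcal G$ is *closed* if it contains the topological minors of its members. Minor-closed classes are closed, and so is the class of graphs with a given degree bound. The input network is promised to lie in $\mathcal G$.

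Besides the complete bipartite graphs $K_{2,n}$ and the planar subcubic graphs (maximum degree at most 3), we need three families.

- The *windmill* $W_n$ consists of $n$ triangles sharing one vertex.
- The *forked star* $Y_n$ is a star with $n$ edges, called stems, with two pendant edges, called prongs, at the outer end of each stem.
- The *comb* $C_n$ is a path on $n$ vertices, called the spine, with one pendant edge, called a tooth, at each vertex.

| Capacities | Hard families |
|---|---|
| at most $U=1$ | $K_{2,n}$, windmills, planar subcubic graphs |
| at most $U$, for fixed $U\ge2$ | $K_{2,n}$, windmills, planar subcubic graphs, forked stars |
| unbounded | $K_{2,n}$, windmills, forked stars, combs |

**Table 1.** The hard families. A class contains a family if it contains every member.

**Theorem 1.** *Fix a closed class $\mathcal G$ and a capacity bound $U\ge1$. If $\mathcal G$ contains a hard family for $U$, then FIXMMF-MF on $\mathcal G$ is $\mathcal{NP}$-hard, even for 0/1 targets. Otherwise an OIS can be computed in deterministic polynomial time, with an exponent depending on $\mathcal G$ and $U$.*

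**Theorem 2.** *Fix a closed class $\mathcal G$, and let capacities be unbounded.*

*(a) If $\mathcal G$ contains a hard family, then FIXMMF-MF on $\mathcal G$ is strongly $\mathcal{NP}$-hard, even for 0/1 targets. Computing the sorted OIS is $\mathrm{FP}^{\mathrm{NP}}$-complete. Estimating its largest entry within additive error $2^{D/4}$ is $\mathcal{NP}$-hard.*

*(b) Otherwise there is a constant $h=h(\mathcal G)$ such that every OIS differs from the OCS by at most $2D(8hD+2h+1)^h$ in each entry. Moreover, for every fixed $k$, randomized polynomial time suffices to compute the $k$ smallest distinct values in an OIS with their multiplicities, and to decide FIXMMF-MF for targets with at most $k$ distinct values.*

Theorem 1 follows from Propositions 1 and 4, and Theorem 2(a) from Propositions 1 and 2. Theorem 2(b) follows from Properties 2 and 4 and Proposition 5.

## 2 Some properties of allocations and networks

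Let $a_l(x)$ be the number of entries of $x$ that are at most $l$. The first property is the known basis of the distribution approach [11].

**Property 1.** Let $\vec x\ne\vec y$, and let $l$ be least with $a_l(x)\ne a_l(y)$. Then $\vec x\succ\vec y$ if and only if $a_l(x)<a_l(y)$.

*Proof.* Let $j$ be the first position where the sorted vectors differ, say $\vec y_j<\vec x_j$. The counts agree below $\vec y_j$, and at $l=\vec y_j$ we have $a_l(x)<j\le a_l(y)$. □

The counts add over connected components, so an allocation is optimal exactly when it is optimal on each component.

Let $G$ be connected. Its *branch vertices* are those of degree at least 3. If there are none, one arbitrary vertex is declared a branch vertex. Cutting $G$ at the branch vertices splits its edges into *threads*. A thread from a branch vertex to a non-branch leaf is a *leg*. Any other thread is a *trunk*; it is a path between two branch vertices or a cycle through one. The *core* consists of the branch vertices and the trunks.

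**Property 2.** Let $n\ge2$ and $\Delta=n(2n)^{2n}+n$. Let $G$ be connected and exclude $K_{2,n}$ and $W_n$ as topological minors.

(i) Every vertex is incident with at most $\Delta-n$ edges that are not bridges.

(ii) If $Y_n$ is also excluded, the core has maximum degree at most $\Delta$.

(iii) If $Y_n$ and $C_n$ are also excluded, there are at most $\Delta^{3n+1}$ trunks.

*Proof.* (i) We use the standard star-comb argument [12]. Fix $v$ and mark its neighbours. A non-bridge at $v$ leads to a component of $G-v$ with at least two marked vertices. Each such component gives a cycle through $v$, so there are fewer than $n$ of them. Suppose one has at least $(2n)^{2n}$ marked vertices, and take a minimal tree $T$ in it containing them. All leaves of $T$ are marked.

If $T$ has a vertex of degree at least $n$, follow $n$ of its branches to leaves and continue to $v$. This is a subdivided $K_{2,n}$.

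Otherwise, suppress the unmarked vertices of degree 2. The resulting tree has at least $(2n)^{2n}$ vertices and degrees below $n$, so it has a path on $2n$ vertices. Each of these is marked or has a branch, off the path, leading to a marked leaf. Pair them consecutively. This gives $n$ disjoint paths in $T$, each joining two distinct marked vertices. With $v$ they form a subdivided $W_n$.

(ii) Only vertices $v$ of degree at least 3 need checking. A bridge of the core at $v$ starts a trunk that ends at another branch vertex. The trunk and two further edges at that vertex form a subdivided stem with two prongs. Different bridges lead to different components of $G-v$, so there are fewer than $n$ such bridges.

(iii) Consider the connected multigraph of branch vertices and trunks. If it has more than $\Delta^{3n}$ vertices, it has a shortest path $v_0,\dots,v_{3n}$. Lift it to a path $P$ in $G$, always choosing a shortest one among parallel trunks.

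Each $v_i$ has an edge outside $P$. Its other end $w_i$ is off $P$, by these two choices and because $G$ is simple. If $|i-j|\ge3$, then $w_i\ne w_j$, since a common neighbour would put $v_i$ and $v_j$ at distance at most 2 in the multigraph. Thus $v_3,v_6,\dots,v_{3n}$ carry the teeth of a subdivided $C_n$. Hence there are at most $\Delta^{3n}$ branch vertices, and (ii) bounds the number of trunks. □

Each of the four indexed families is increasing under subgraph inclusion. A closed class that fails to contain several of them therefore excludes their members for one common $n$.

Call an integer matrix $M$ a *matching matrix* if the absolute values in each column sum to at most 2. Let $M$ have $m$ rows, and let $N$ have $h$ rows with entries in $\{0,\pm1\}$. We use three known facts about integer programs

$$Mz=b,\qquad Nz=b',\qquad \underline z\le z\le\overline z. \tag{1}$$

- **(A)** For $h=0$, any linear objective can be optimized in polynomial time (Edmonds and Johnson; see [13, Theorem 36.1]).
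- **(B)** For fixed $h$, feasibility can be decided in randomized polynomial time [9, Theorem 3].
- **(C)** Every circuit of $\binom NM$ has entries of absolute value at most $2(2h(2m+1)+1)^h$.

Here a *circuit* is a nonzero integer kernel vector with minimal support and coprime entries. The bound in (C) is given in [9, Corollary 14] for the whole Graver basis, which contains the circuits.

The next property extends the reduction used for subdivided stars in [5].

**Property 3.** Let $G$ be connected with $h$ trunks. With nonnegative slack variables, the capacity constraints can be written in the form (1), where $M$ has at most $2D$ rows and $N$ has $h$ rows.

*Proof.* Cut every thread into segments at the vertices where some path ends. All edges of a segment carry the same demands, so the segment needs one equation, with its least capacity and one slack. Order the segments along each thread, with legs directed towards the leaf. If no path ends at the leaf, the last segment carries no demand and is discarded.

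Replace each row of a thread, except the last, by its difference with the next row. Put the last rows of the trunks into $N$, and all other rows into $M$.

Each row of $M$ now belongs to its own vertex, namely the far end of its segment, and some path ends at that vertex. A demand has a nonzero entry in the row only if its path ends there, and the entry is then $\pm1$. So $M$ has at most $2D$ rows, and each demand occurs in at most two of them. Each slack also occurs in at most two rows, with entries $\pm1$. □

Examples in [2] show that an OIS need not be a rounding of the OCS. The number of trunks limits how far apart they can be. The proof adapts the usual proximity argument for separable convex programs [14].

**Property 4.** Let $G$ be connected with at most $h$ trunks. If $x$ is the OCS and $x^z$ is an OIS, then $|x_d-x^z_d|\le2D(8hD+2h+1)^h$ for all $d$.

*Proof.* Extend both vectors by their slacks in Property 3. Their difference lies in the kernel of the constraint matrix, which has dimension $D$. The kernel vectors that agree weakly in sign with $x-x^z$, and vanish where it vanishes, form a pointed cone generated by circuits. By Carathéodory's theorem, $x-x^z$ is a nonnegative combination of at most $D$ of these circuits. By (C), it suffices to show that every coefficient is below 1.

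Suppose a circuit $g$ has coefficient at least 1. Then $x^z+g$ and $x-g$ lie coordinatewise between $x^z$ and $x$, so both are feasible. The demand part of $g$ is nonzero, since it determines the slack part.

In the OCS, every demand has a saturated edge on which its flow is largest [1]. As $x-g$ is feasible, every demand $d$ with $g_d<0$ shares this edge with a demand $d'$ such that $g_{d'}>0$ and $x_{d'}\le x_d$. In particular, some demand has a positive entry in $g$. Among such demands choose $d^*$ with $x_{d^*}$ least. For every $d$ with $g_d<0$,

$$x^z_d+g_d\ \ge\ x_d\ \ge\ x_{d^*}\ \ge\ x^z_{d^*}+g_{d^*}\ >\ x^z_{d^*}.$$

Adding $g$ to $x^z$ therefore increases no count $a_l$ with $l\le x^z_{d^*}$, and it decreases the count at $l=x^z_{d^*}$. By Property 1, this contradicts the optimality of $x^z$. □

## 3 Computational complexity

We describe instances as *systems*, consisting of resources with capacities and of demands that are nonempty sets of resources. To *realize* a system is to place its resources on distinct edges and to route each demand through exactly its own resources, so that the constraints of all other edges are redundant. Unused edges get capacity 1. Two rules do this without increasing the largest capacity.

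**Rule K.** *Suppose the resources are red or blue, every demand has at most three resources, and no demand has three of one colour. Then the system is realizable on some $K_{2,n}$.*

Let $u,v$ be the two hubs, and give each resource $r$ its own middle vertex. Place $r$ on the edge $ur$ if it is red, and on $vr$ if it is blue. Give both edges the capacity of $r$. For red $r,r'$ and blue $b$, the demands $\{r\}$, $\{r,r'\}$, $\{r,b\}$ and $\{r,r',b\}$ use the paths $ru$, $rur'$, $rubv$ and $rur'vb$. The remaining cases are symmetric. Only demands containing $r$ use the second edge at $r$, so that edge is redundant.

**Rule W.** *Suppose the resources are partitioned into groups of size at most two, and every demand meets at most two groups. Then the system is realizable on a windmill.*

Give each group a triangle. Place its first resource on an edge at the centre, and its second resource, if any, on the edge opposite the centre. The third edge copies the capacity of the second resource. Each nonempty subset of the group is then traced by a path from the centre, and the third edge is used only together with the second resource. Each demand uses one such path or joins two of them.

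**Proposition 1.** *FIXMMF-MF with 0/1 targets is $\mathcal{NP}$-hard on the graphs $K_{2,n}$, on windmills and on planar subcubic graphs with unit capacities; on forked stars with capacities at most 2; and on combs with polynomially bounded capacities.*

*Proof.* In all constructions, every demand uses a resource of capacity 1. A target with $K$ ones then asks whether at least $K$ demands can receive flow 1.

*Planar subcubic graphs.* We reduce from independent set in planar graphs [15]. Let $H$ be a plane graph without isolated vertices. Draw a short new edge $e_f$ across the middle of each edge $f$. Let $v$ have incident edges $f_1,\dots,f_r$ in cyclic order. For $i<r$, join the ends of $e_{f_i}$ and $e_{f_{i+1}}$ that face the angle from $f_i$ to $f_{i+1}$ by a two-edge path drawn along this angle. This gives a simple path through $e_{f_1},\dots,e_{f_r}$, which is the demand of $v$.

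The new graph is planar. It is subcubic because each end of $e_f$ receives at most one connection from each endpoint of $f$. Two demands share an edge exactly when their vertices are adjacent in $H$, as required.

*The other families.* Take a CNF formula with variables $z_1,\dots,z_n$, where $n\ge2$, with nonempty clauses and no variable repeated in a clause. We build three systems. Each comes with integers $K,\beta,w$ and with resources $P_1,\dots,P_n$, called *probes*, which are needed in Proposition 2. Each system satisfies the following.

- **(F1)** Every demand uses a non-probe resource of capacity 1. A probe is used by at most $2n$ demands, and its capacity is their number.
- **(F2)** A feasible integral allocation has at most $K$ ones. Those with $K$ ones encode satisfying assignments, and every satisfying assignment is so encoded.
- **(F3)** In an allocation with $K$ ones, the load of $P_i$ is $\beta$ if $z_i$ is true, and $\beta+w$ otherwise.

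Each variable is represented by a *necklace*. This is an even cyclic sequence of at least four demands, labelled alternately true and false. Consecutive demands share a private resource of capacity 1, their *joint*. At most half of the demands can receive flow 1. If exactly half do, they all have the same label, which is the value of the variable.

*The narrow system ($w=1$) and the wide system ($w=2$).* Give each variable one resource for each of its occurrences, and also its probe. Call these resources *taps*, and give them capacity $w$. Label an occurrence tap with the value that falsifies its literal, and label the probe false.

The necklace has one block of four consecutive demands for each tap. In this block choose consecutive demands $a,b,c$ such that $a$ and $c$ carry the label of the tap. The tap is used by $a$ in the narrow system, and by $a$ and $c$ in the wide system. Each clause gets a resource of capacity 1. Each occurrence gets one further demand, consisting of its tap and its clause resource.

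Let $\beta=0$, and let $K$ be half the total necklace length plus the number of clauses. An allocation reaches $K$ exactly when every necklace selects a value and every clause selects an occurrence. A necklace fills the tap of a false literal and leaves the tap of a true literal empty. This proves (F1)–(F3).

The narrow system satisfies Rule K, with the taps red and everything else blue. It satisfies Rule W, with each tap grouped with the joint of its demands $a,b$, and all other groups singletons.

For the wide system, make each tap a stem whose prongs are the joints of $a,b$ and of $b,c$. Make every other resource a stem of its own. Each demand consists of two sibling prongs, of two stems, or of two stems and a prong of one of them. These are paths in a forked star.

*The comb system.* Along the spine place one resource for each clause, followed by $P_1,\dots,P_n$. Call these edges *gates*. They divide the spine into gaps, including one at each end.

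For each variable, take a closed tour that crosses all gates from left to right and then from right to left. Each crossing is a demand. The two crossings of a gate are labelled as follows:

- both false, if the gate is the variable's probe or a clause containing it positively;
- both true, if the gate is a clause containing it negatively;
- one true and one false otherwise.

Consecutive crossings meet in a gap. If their labels differ, they end in a common new tooth in that gap. If their labels agree, they end in two new teeth there, which are joined by a further demand with the opposite label. Teeth have capacity 1, so the tour becomes a necklace.

Let $K$ be half the total necklace length. When all necklaces select values, the gate of a clause with $s$ literals, $f$ of them false, has load $n-s+2f$. Give it capacity $n+s-2$, which is respected exactly when $f<s$. Give the probes their capacity from (F1). Then (F1)–(F3) hold with $\beta=n-1$ and $w=2$. Every other spine edge gets the sum of all resource capacities, and is redundant.

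In all three systems, (F2) gives the reduction from satisfiability. □

**Proposition 2.** *On each of the families $K_{2,n}$, $W_n$, $Y_n$ and $C_n$, with unbounded capacities, computing the sorted OIS is $\mathrm{FP}^{\mathrm{NP}}$-complete, and estimating its largest entry within $2^{D/4}$ is $\mathcal{NP}$-hard.*

*Proof.* Given a prefix $\pi$ of the sorted OIS, the next entry is the largest $t$ for which the sorted target $(\pi,t,\dots,t)$ has a positive answer. Binary search therefore gives membership in $\mathrm{FP}^{\mathrm{NP}}$.

*Construction.* Take the appropriate system from Proposition 1, and call its $D_0$ demands *lower*. Let $t\ge0$ and $R_0=P_n$. Add resources $A_j,B_j,R_j$ for $1\le j\le t$, and demands

$$p_j=\{R_{j-1},R_j,A_j\},\qquad q_j=\{A_j,B_j\},\qquad r_j=\{B_j,R_j\}.$$

Also add $p_{t+1}=\{R_t\}$ and the demands $\{P_i\}$ for $i<n$. List these $J=n+3t$ *upper* demands as

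$$(u_1,\dots,u_J)=(\{P_1\},\dots,\{P_{n-1}\},p_1,q_1,r_1,\dots,p_t,q_t,r_t,p_{t+1}).$$

Say that $\{P_i\}$ owns $P_i$, that $p_j$ owns $R_{j-1}$, that $q_j$ owns $A_j$, and that $r_j$ owns $B_j$. Every resource of an upper demand has an owner, and this owner is the last upper demand in the list that uses it.

Put $\Lambda=2^{t+3}n$, and give $u_s$ the nominal flow $s\Lambda$. Set the capacity of each owned resource to the total nominal flow through it, plus $\beta$ if it is a probe.

The extended system is realizable on the same family:

- For Rule K, colour $R_j$ red and $A_j,B_j$ blue.
- For Rule W, add the groups $\{R_j,A_j\}$ and $\{B_j\}$ for $j\ge1$.
- In the forked star, make $R_j$ a stem with prongs $A_j,B_j$.
- In the comb, continue to the right with the spine edge $R_1$, the teeth $A_1,B_1$, the spine edge $R_2$, and so on. The other spine edges again get the sum of all resource capacities.

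*Saturated extensions.* Let $\xi$ be a lower allocation that respects the non-probe capacities. Extend it to $\hat\xi$ by letting $u_1,u_2,\dots$ in turn saturate the resources they own. Write $\varepsilon$ for the deviation from nominal flow. By (F1), $|\varepsilon(u_i)|\le2n$ for $i\le n$. Saturation gives

$$\varepsilon(q_j)=-\varepsilon(p_j),\qquad \varepsilon(r_j)=\varepsilon(p_j),\qquad \varepsilon(p_{j+1})=-2\varepsilon(p_j). \tag{2}$$

All deviations are thus at most $\Lambda/4$ in absolute value. So $\hat\xi$ is feasible, and its upper flows exceed 1 and increase strictly with $s$.

Let $x\ne\hat\xi$ be another feasible extension of $\xi$, and let $u_s$ be the first upper demand at which they differ. Put $\gamma=\hat\xi_{u_s}$. The resource owned by $u_s$ forces $x_{u_s}<\gamma$. All entries of $\hat\xi$ below $\gamma$ are unchanged in $x$, and $x$ has at least one more entry below $\gamma$. By Property 1, $x$ is worse than $\hat\xi$. Every optimum is therefore a saturated extension.

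Sorting $\hat\xi$ gives $\vec\xi$ followed by the flows of $u_1,\dots,u_J$. Hence an OIS first maximizes the number of ones. If the formula is satisfiable, this number is $K$. By (F3), the flow of $u_i$, for $i\le n$, is then $i\Lambda$ if $z_i$ is true and $i\Lambda-w$ otherwise. So the OIS encodes the lexicographically largest satisfying assignment.

*Completeness.* Take $t=0$. The sorted OIS reveals whether the formula is satisfiable and, if so, its lexicographically largest satisfying assignment. Computing this assignment is $\mathrm{FP}^{\mathrm{NP}}$-complete [10]. The restriction to CNF is harmless, since the auxiliary variables of the usual conversion can be placed last.

*Approximation.* Given a CNF formula $\varphi$ in $z_2,\dots,z_{n-1}$, add $\neg z_1$ to every clause, and add two clauses expressing $z_1=z_n$. The new formula is satisfiable. In its largest satisfying assignment, $z_n$ is true exactly when $\varphi$ is satisfiable.

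By (2), the largest entry of the OIS is $J\Lambda$ in that case, and differs from $J\Lambda$ by $w2^t$ otherwise. Choose $t=D_0+n+5$. Then $D=4t-5$, so $2^{D/4}<2^{t-1}$, and the estimate separates the two cases. □

*Example 1.* In this construction take $n=1$ and $\beta=0$. Replace the lower system by the two demands $\{Q\}$ and $\{Q,R_0\}$, where $Q$ has capacity 1. This is realizable on all four families, with $Q,R_0$ as stems in the forked star and as spine edges in the comb. The argument on saturated extensions also applies to real flows. The lower flows are thus $(\frac12,\frac12)$ in the OCS and $(1,0)$ in the OIS. By (2), the largest entries differ by $2^{t-1}=2^{D/3-2}$. So a polynomial bound as in Theorem 2(b) fails on every class of Theorem 2(a), without any complexity assumption.

## 4 Algorithms

### 4.1 Bounded capacities

Let $c_e\le U$ for all $e$. Replace each demand by $U$ copies of its path, called *calls*, where copy $l$ has weight $(D+1)^{U-l}$. A *packing* is a set of calls that respects the capacities.

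A maximum-weight packing takes the first $x_d$ copies of each demand $d$, for some feasible $x$. Its weight is

$$\sum_{l=1}^U\bigl(D-a_{l-1}(x)\bigr)(D+1)^{U-l}.$$

By Property 1, $x$ is an OIS. It therefore suffices to maximize the weight of a packing in a connected network.

Call a connected subgraph $H$ a *frame* if every component of $G-E(H)$ contains exactly one vertex $v$ of $H$. Denote that component by $G_v$. Let $S$ be a set of calls that use edges of $H$. Define $\mathrm{val}_v(S)$ as the maximum weight of a set of calls inside $G_v$ that fits there together with $S$. It is $-\infty$ if $S$ itself overloads $G_v$.

The next proposition extends the bounded-degree dynamic program of [7].

**Proposition 3.** *Suppose capacities are bounded, and a frame $H$ of bounded degree and treewidth is given. Then the maximum weight of a packing can be computed in polynomial time from polynomially many values $\mathrm{val}_v(S)$.*

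*Proof.* For each edge $e$ of $H$, introduce a variable $S_e$ that ranges over the sets of at most $c_e$ calls through $e$. It has at most $(UD+1)^U$ values. Require that a call using two adjacent edges $e,e'$ of $H$ belongs to both of $S_e,S_{e'}$ or to neither.

A simple path that leaves $H$ cannot return, so the edges of a call in $H$ are consecutive. Consistent assignments therefore correspond exactly to sets of calls that use $H$ and respect its capacities.

Let $S_v$ be the union of the sets $S_e$ at $v$. It includes every chosen call that enters $G_v$. Charge each call that uses $H$ to one fixed vertex of its subpath in $H$. The best total weight for an assignment is

$$\sum_{v\in V(H)}\bigl(\mathrm{val}_v(S_v)+\text{weight of the calls in }S_v\text{ charged to }v\bigr).$$

Each term and each consistency condition involves only the variables at one vertex. Compute a tree decomposition of $H$ of bounded width [16], and replace each bag by the edges of $H$ incident with its vertices. The new bags have bounded size. The bags containing a given variable form a subtree, and every term and condition fits in one bag. Standard dynamic programming over this decomposition maximizes the sum in polynomial time. □

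**Proposition 4.** *If a closed class $\mathcal G$ contains no hard family for the fixed bound $U$, then an OIS on $\mathcal G$ can be computed in polynomial time.*

*Proof.* The class excludes some planar subcubic graph as a topological minor. For subcubic graphs this is the same as exclusion as a minor [12]. Excluding a planar minor bounds the treewidth [17].

*Case $U\ge2$.* The core is a frame, and its degree is bounded by Property 2(ii). Each $G_v$ consists of $v$ and its legs. Subtract the load of $S$ from the capacities of $G_v$. If none becomes negative, compute $\mathrm{val}_v(S)$ by (A), using Property 3 with $h=0$ and one 0/1 variable per call. Proposition 3 now applies.

*Case $U=1$.* We combine Proposition 3 with the matching recursion known for trees [4, 18]. Deleting all bridges leaves pieces of bounded degree, by Property 2(i). The bridges join these pieces into a tree, which we root.

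For a bridge $b$, let $G^b$ be the part of $G$ below it. For a call $p$ through $b$, let $f_b(p)$ be the maximum weight of a packing inside $G^b$ that is edge-disjoint from $p$. Let $f_b(\emptyset)$ be the maximum without this restriction. We compute these polynomially many values from the bottom up.

To compute $f_b(p)$, keep only the calls inside $G^b$ that are edge-disjoint from $p$, and use the top piece of $G^b$ as the frame. Now $G_v$ consists of $v$, the child bridges $b'$ at $v$, and the graphs $G^{b'}$. Suppose $S$ fits in $G_v$. A call of $S\cup\{p\}$ can enter $G^{b'}$ only through $b'$. If such a call $q$ uses $b'$, then $G^{b'}$ contributes $f_{b'}(q)$ to $\mathrm{val}_v(S)$. Call the other child bridges *free*, and count $f_{b'}(\emptyset)$ for each of them.

The remaining available calls in $G_v$ use one or two child bridges, all free. Accepting such a call $q$ changes the total by

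$$\text{weight}(q)+\sum_{b'}\bigl(f_{b'}(q)-f_{b'}(\emptyset)\bigr),$$

where $b'$ runs over the child bridges at $v$ that $q$ uses. Two such calls conflict exactly when they share one of these bridges. The best choice is thus a maximum-weight matching whose vertices are the free bridges, with a private second vertex for each call that uses only one.

This gives $\mathrm{val}_v(S)$, and Proposition 3 gives $f_b(p)$. The values $f_b(\emptyset)$ and the optimum at the root are computed in the same way without $p$. In both cases, backtracking recovers the packing. □

### 4.2 Unbounded capacities

Call a target *attainable* if FIXMMF-MF has a positive answer. Algorithm 1 is applied to each connected component, with $D$ the number of demands in that component.

**Algorithm 1**

1. Start with the empty sequence $\pi$.
2. Find the largest integer $t\ge0$, above all entries of $\pi$, for which $(\pi,t,\dots,t)$ is attainable.
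3. Find the least $\mu\ge1$ for which $\pi$, followed by $\mu$ copies of $t$ and then by copies of $t+1$, is attainable.
4. Append $\mu$ copies of $t$ to $\pi$. Stop if $\pi$ has $k$ distinct values or $D$ entries. Otherwise go to step 2.

**Proposition 5.** *Fix $h$ and $k$, and suppose every component has at most $h$ trunks. In randomized polynomial time one can compute the $k$ smallest distinct values of an OIS with their multiplicities, and decide FIXMMF-MF for targets with at most $k$ distinct values.*

*Proof.* First let $G$ be connected, and let the target $y$ have at most $k+1$ distinct values. For integral $x$ put

$$s_l(x)=\sum_d\min(x_d,l)=\sum_{i=0}^{l-1}\bigl(D-a_i(x)\bigr).$$

Let $L=\{l_1<\dots<l_q\}$ consist of the positive numbers $t$ and $t+1$, where $t$ runs over the entries of $y$. Then $q\le2k+2$. We claim that

$$\vec x\succeq\vec y\iff (s_l(x))_{l\in L}\succeq(s_l(y))_{l\in L}. \tag{3}$$

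This is clear if $\vec x=\vec y$. Otherwise let $i$ be least with $a_i(x)\ne a_i(y)$. The sums $s_l$ agree for $l\le i$.

- If $\vec x\succ\vec y$, then $a_i(y)>a_i(x)\ge a_{i-1}(y)$. So $i$ is an entry of $y$ and $i+1\in L$. Also $s_{i+1}(x)>s_{i+1}(y)$.
- If $\vec x\prec\vec y$, then $a_i(y)<D$, so $y$ has a least entry $t>i$. For $i\le j<t$ we have $a_j(y)=a_i(y)<a_j(x)$. Hence $s_l(x)<s_l(y)$ for all $i<l\le t$, and $t\in L$.

This proves (3). Its right-hand side holds exactly when $(s_l(x))_{l\in L}\ge\sigma$ coordinatewise for one of $q+1$ vectors $\sigma$. These are $(s_l(y))_{l\in L}$ and the vectors obtained from it by increasing one coordinate by 1 and setting all later coordinates to 0.

Put $l_0=0$, and substitute $x_d=\sum_{j=1}^qz_{dj}$ in Property 3, with integers $0\le z_{dj}\le l_j-l_{j-1}$. Add the constraints

$$\sum_d\sum_{i\le j}z_{di}\ge\sigma_j,\qquad j=1,\dots,q.$$

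The left-hand side never exceeds $s_{l_j}(x)$. Conversely, any feasible $x$ can be truncated at $l_q$, and filling the $z_{dj}$ in order then gives equality for every $j$.

The substitution only duplicates columns. After adding surplus variables, we have a program (1) with at most $h+q$ extra rows. By (B), attainability is decidable in randomized polynomial time. Repetition makes the error probability exponentially small.

Suppose now that $\pi$ consists of some of the lowest levels of the sorted OIS, each with its full multiplicity. The target in step 2 is attainable exactly when $t$ is at most the next value. The target in step 3 is attainable exactly when $\mu$ is at least its multiplicity. All targets have at most $k+1$ distinct values, and $t\le\max_ec_e$. With binary search, Algorithm 1 is therefore correct and polynomial.

For disconnected $G$, merge the outputs and keep the $k$ smallest values. This gives the corresponding prefix $\pi$ of the global sorted OIS.

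Finally, let $y$ have at most $k$ distinct values. If $\pi$ is the whole vector, or if $\vec y$ differs from it within this prefix, the comparison is decided. Otherwise the next entry of $\vec y$ repeats the last value of $\pi$, while the next entry of the sorted OIS is larger. The answer is then positive. □

*Example 2.* A deterministic version of Proposition 5 would put Exact Matching in $\mathcal P$, which is open for general graphs [19]. That problem asks whether a red-blue graph on $2\nu$ vertices has a perfect matching with exactly $\rho$ red edges. We may assume $0<\rho<\nu$.

Take a star with one leaf for each vertex. Join its centre to a red hub by an edge of capacity $2\rho$, and to a blue hub by an edge of capacity $2(\nu-\rho)$. For each graph edge $uv$, attach two leaves $a,b$ to the hub of its colour, and create the demands $ua$, $ab$ and $bv$. All leaf edges have capacity 1.

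An integral allocation that saturates all leaf edges corresponds to a perfect matching with at most $\rho$ red and at most $\nu-\rho$ blue edges. Its existence is a question with a 0/1 target on a tree with at most three branch vertices.

## 5 Conclusions

The hardness found in [2] has been traced to five families of networks. For each fixed capacity bound, Table 1 separates the closed classes with a polynomial algorithm from the $\mathcal{NP}$-hard ones. For unbounded capacities it separates the classes on which waterfilling has polynomial additive error from those on which even an exponential error is $\mathcal{NP}$-hard to achieve. The same boundary separates randomized polynomial time from $\mathcal{NP}$-hardness for targets with a fixed number $k\ge2$ of distinct values.

One case remains open: the exact computation of all levels, with unbounded capacities, on the classes of Theorem 2(b). The exponent in Proposition 5 grows with $k$. Combining all levels into one objective leads to matching programs with extra rows and exponentially large weights, whose complexity is left open in [9].
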